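# Validity of Batch Predictive Inference by Counting Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch predictive inference, introduced by Lee, Tchetgen Tchetgen and Dobriban, gives a prediction interval for a monotone function of several unobserved test scores. Its validity under exchangeability is known through the joint distribution of the ranks of the test scores, a route that requires random tie-breaking. We give a shorter proof of the full theorem that uses no rank distribution. The number of calibration/test splits on which the interval succeeds does not depend on the order of the scores, and for scores in increasing order one can read off enough successful splits directly. Taking an expectation finishes the proof. There is no auxiliary randomness, no conditioning, and no separate case for ties.

## 1 Introduction

Suppose that $n$ labeled data points are available and that $m$ further outcomes are yet to be seen. We want an interval that contains a summary of the new batch, such as its mean or median, with probability at least $1-\alpha$, assuming only that the $n+m$ points are exchangeable. Lee et al. [2024] solve this problem for monotone summaries with a procedure called *batch predictive inference* (batch PI). Their main theorem is its coverage guarantee.

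Their proof locates the actual test scores among the calibration scores and finds the distribution of these locations. We instead fix the $n+m$ scores and count the ways of choosing the test batch for which the interval would succeed. This count is symmetric in the scores, so it can be evaluated after sorting them, without tracking where the actual test scores go.

**Notation.** Let $[n]=\{1,\dots,n\}$. The non-decreasing rearrangement of a vector $v$ is $v_\uparrow$, and $\mathbb R^m_\uparrow$ is the set of non-decreasing vectors in $\mathbb R^m$. The coordinatewise order is written $\preceq$. Collections of data points are multisets, and all functions are assumed measurable.

### 1.1 Main contributions

1. **A counting proof of validity.** We prove Theorem 1 of Lee et al. [2024] as stated there: two-sided, for every rank-ordering function, and with ties and unbounded scores allowed. The whole proof is the three paragraphs of Appendix B.1, which invoke no outside result.

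2. **The rank distribution as a by-product.** The same count gives simultaneous bounds for all order statistics of the test scores. It also recovers the uniform distribution of the ranks on which the original proof is built.

### 1.2 Problem setting

Let $Z_1,\dots,Z_{n+m}$ take values in $\mathcal X\times\mathcal Y$. The first $n$ points form the calibration set $\mathcal D_n$, and the target is $g(\{Z_{n+1},\dots,Z_{n+m}\})$. The condition and the procedure below are those of Lee et al. [2024].

**Condition 1 (Monotone target).** There are functions $s:\mathcal X\times\mathcal Y\to\mathbb R$ and $h:\mathbb R^m_\uparrow\to\mathbb R$ such that

$$
g(\{z_1,\dots,z_m\})=h\big((s(z_1),\dots,s(z_m))_\uparrow\big) \tag{1}
$$

for all $z_1,\dots,z_m$, and $h(u)\le h(v)$ whenever $u\preceq v$.

Put $S_i=s(Z_i)$. The sorted calibration scores are $S_{(1)}\le\dots\le S_{(n)}$, and the sorted test scores are $S^{\rm test}_{(1)}\le\dots\le S^{\rm test}_{(m)}$. Set $S_{(0)}=\inf s$ and $S_{(n+1)}=\sup s$. If an argument of $h$ is $-\infty$ or $+\infty$, then $h$ is given that same value. This convention preserves monotonicity, and no vector below contains both infinities.

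Let

$$
H=\{r\in[n+1]^m: r_1\le\dots\le r_m\}.
$$

Fix any *rank-ordering function* $\tilde h:H\to\mathbb R$, and levels $\beta,\gamma\ge0$ with $\beta+\gamma=\alpha\in(0,1)$. The lower and upper quantiles of $\tilde h$ are

$$
\begin{aligned}
q_L&=\max\big\{t: |\{r\in H:\tilde h(r)\ge t\}|\ge(1-\beta)|H|\big\},\\
q_U&=\min\big\{t: |\{r\in H:\tilde h(r)\le t\}|\ge(1-\gamma)|H|\big\}.
\end{aligned} \tag{2}
$$

Both are attained because $H$ is finite. The batch PI interval is $\widehat C(\mathcal D_n)=[B_L,B_U]$, where

$$
\begin{aligned}
B_L&=\min\{h(S_{(r_1-1)},\dots,S_{(r_m-1)}): r\in H,\ \tilde h(r)\ge q_L\},\\
B_U&=\max\{h(S_{(r_1)},\dots,S_{(r_m)}): r\in H,\ \tilde h(r)\le q_U\}.
\end{aligned} \tag{3}
$$

### 1.3 Related work

Prediction from order statistics goes back to Wilks [1941], and conformal prediction [Vovk et al., 2005] is the standard framework for one test point. For several future observations, Coolen et al. [2018] base inference on the equally likely orderings of the new observations among the old.

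When there are no ties, Marques F. [2025] finds the distribution of the empirical coverage of a batch, and Gazin et al. [2024a] find the joint distribution of its conformal p-values, or equivalently of its ranks. Lee et al. [2024] credit the latter distribution as an ingredient of their proof, which is the closest work to ours. Fermanian et al. [2025, Section 3] extend the uniformity of the sorted ranks to tied scores by randomizing the ranks with independent uniform variables. Gazin et al. [2024b] build batch prediction sets for classification, in part from permutation tests.

The tools in our proof are classical. Summing an indicator over rearrangements of the data and then taking expectations is the argument of Hoeffding [1952] for permutation tests; see also Hemerik and Goeman [2018]. Deterministic counts of this kind underlie conformal prediction for one test point and the jackknife+ [Barber et al., 2021]. We index splits by $H$ through the stars-and-bars correspondence. That correspondence and the monotonicity step both appear in Lee et al. [2024]. Our contribution is the observation that counting splits makes the remaining steps of their argument unnecessary. We know of no earlier proof of their theorem that avoids the rank distribution.

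## 2 Main results

### 2.1 Baseline approach: the distribution of the ranks

The proof in Lee et al. [2024, Appendix I.1] has five steps.

1. Assume that the scores are distinct. Define the rank of each test score among the calibration scores, and its rank among all scores.
2. Note that the second set of ranks is uniformly distributed, and transfer this distribution to $H$ by a bijection.
3. Prove an identity showing that the bijection turns the second set of ranks into the first.
4. Bound each test score by neighboring calibration scores, pass to order statistics, and apply monotonicity for each endpoint.
5. For ties, define randomized versions of both kinds of ranks, compare with the original ranks, and rerun the argument.

One can merge the last step with the others by using the randomized ranks of Fermanian et al. [2025] from the start. This is the shortest existing route that we know. It still has to introduce auxiliary variables, establish the distribution of the randomized ranks, and relate those ranks to the original scores. Some tie-breaking is needed on this route, because the ordinary ranks are not uniform when ties occur (Appendix A).

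### 2.2 Proposed argument: counting covered splits

**Theorem 1 (Validity of batch PI; Lee et al., 2024).** *Let $Z_1,\dots,Z_{n+m}$ be exchangeable, and let $g$ satisfy Condition 1. Then*

$$
\mathbb P\big\{g(\{Z_{n+1},\dots,Z_{n+m}\})\in\widehat C(\mathcal D_n)\big\}\ge1-\alpha .
$$

The proof is in Appendix B.1, and its idea is as follows. Read $r\in H$ as an instruction for splitting a list of $n+m$ scores: write $n$ letters C for calibration, and insert a letter T for test into each of the gaps $r_1,\dots,r_m$. For instance, with $n=3$, the vector $r=(1,3,3)$ gives TCCTTC. When this split is applied to a sorted list,

$$
S_{(r_j-1)}\le S^{\rm test}_{(j)}\le S_{(r_j)}\qquad\text{for all } j\in[m] \tag{4}
$$

holds by construction. So each $r$ with $q_L\le\tilde h(r)\le q_U$ gives a split on which the interval succeeds. These make up at least a fraction $1-\alpha$ of all splits, and the actual split is as likely to succeed as any other.

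Of the five steps in Section 2.1, only the indexing by $H$ and one use of monotonicity remain. No rank of a data point is ever defined.

**Remark 1 (Why ties need no attention).** Sorting does not conceal a tie-breaking rule. With ties, the position of a particular observation in the sorted list is ambiguous, but the sorted list itself is not. The rank-based proof needs the positions, whereas the count needs only the list.

## 3 Use cases

The count gives (4) before $h$ enters, so it also yields a statement about the whole test batch.

**Corollary 1 (Simultaneous bounds).** *Let $Z_1,\dots,Z_{n+m}$ be exchangeable. For every fixed $I\subseteq H$,*

$$
\mathbb P\{\text{(4) holds for some } r\in I\}\ge |I|/|H|,
$$

*with equality if the scores are almost surely distinct.*

The proof is in Appendix B.2. We note three consequences.

1. **Several quantiles.** Fix indices $t_1,\dots,t_l\in[m]$ and ranks $w_k\le q_k$ in $[n+1]$, and take $I=\{r\in H: w_k\le r_{t_k}\le q_k\text{ for all }k\}$. With probability at least $|I|/|H|$, all the bounds $S_{(w_k-1)}\le S^{\rm test}_{(t_k)}\le S_{(q_k)}$ hold. This is Theorem 2 of Lee et al. [2024], including the case of ties.

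2. **Several targets.** Take $I=\{r\in H:q_L\le\tilde h(r)\le q_U\}$. The event in the corollary does not involve $h$. Hence, for fixed $s$, $\tilde h$, $\beta$ and $\gamma$, the batch PI intervals for all monotone $h$ cover simultaneously with probability at least $1-\alpha$.

3. **The rank distribution.** For distinct scores, taking $I=\{r\}$ recovers the known fact that the sorted ranks of the test scores among the calibration scores are uniform on $H$.

## 4 Discussion

The validity of batch PI rests on a deterministic fact: for every list of scores, the interval fails on at most a fraction $\alpha$ of the splits. Exchangeability is used once, to equate the success probabilities of the splits.

The count also shows where it matters that $\tilde h$ is fixed. The same set of vectors $r$ must be admissible in (3) for every split. This remains true if $\tilde h$ is chosen from independent data, but it can fail if $\tilde h$ is tuned on the calibration scores. Our argument does not decide which such adaptive choices retain coverage.

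## Appendix A: A simple example with ties

Take $n=m=2$, $\inf s=0$ and $\sup s=1$. Let $h$ and $\tilde h$ both be the sum, and let $\beta=\gamma=1/6$. Then $q_L=3$ and $q_U=5$, and the interval is $[S_{(1)},\,S_{(2)}+1]$. The six splits of the list $(0,0,1,1)$ are as follows.

| $r$ | Split | $3\le\tilde h(r)\le5$ | Test sum | Interval | Covered |
|---|---|---|---|---|---|
| $(1,1)$ | TTCC | no | $0$ | $[1,2]$ | no |
| $(1,2)$ | TCTC | yes | $1$ | $[0,2]$ | yes |
| $(1,3)$ | TCCT | yes | $1$ | $[0,2]$ | yes |
| $(2,2)$ | CTTC | yes | $1$ | $[0,2]$ | yes |
| $(2,3)$ | CTCT | yes | $1$ | $[0,2]$ | yes |
| $(3,3)$ | CCTT | no | $2$ | $[0,1]$ | no |

If the scores are a uniformly random shuffle of this list, the coverage is exactly $4/6=1-\alpha$. The ordinary ranks $R_j=1+|\{i\in[n]:S_i<S^{\rm test}_{(j)}\}|$ equal $(1,2)$ in all four middle rows. So the count is exact here even though the ranks are far from uniform.

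## Appendix B: Proofs

### B.1 Proof of Theorem 1

Let $I=\{r\in H:q_L\le\tilde h(r)\le q_U\}$, so that $|I|\ge(1-\alpha)|H|$ by (2). A *split* is a word with $n$ letters C and $m$ letters T, which marks the entries of a list of $n+m$ scores as calibration or test scores. The C's leave $n+1$ gaps, numbered from the left, and choosing a split amounts to choosing the gaps $r_1\le\dots\le r_m$ that hold the T's. Thus the splits are indexed by $H$. Call a split *covered* if $h$ of its sorted test scores lies in the interval (3) computed from its calibration scores. Let $K$ be the number of covered splits.

We claim that $K\ge|I|$ for every list of scores. Reordering the list only permutes the splits and leaves $K$ unchanged, so we may take the list to be non-decreasing. In split $r$, the $j$-th T lies between the $(r_j-1)$-th C and the $r_j$-th C. Hence the scores of this split satisfy $S_{(r_j-1)}\le S^{\rm test}_{(j)}\le S_{(r_j)}$ for all $j$, with $\inf s$ or $\sup s$ standing in for a missing C at either end. If $r\in I$, then (3) and monotonicity give

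$$
B_L\le h(S_{(r_1-1)},\dots,S_{(r_m-1)})\le h(S^{\rm test}_{(1)},\dots,S^{\rm test}_{(m)})\le h(S_{(r_1)},\dots,S_{(r_m)})\le B_U .
$$

So every split in $I$ is covered, which proves the claim.

Now take the list $(S_1,\dots,S_{n+m})$. Every split is a rearrangement of the actual split $\mathrm{C\cdots C\,T\cdots T}$, so by exchangeability all splits are covered with the same probability $p$. By (1), $p$ is the probability in the theorem. Therefore

$$
|H|\,p=\mathbb E K\ge|I|\ge(1-\alpha)|H|. \qquad\blacksquare
$$

### B.2 Proof of Corollary 1

Call a split covered if its scores satisfy (4) for some $r\in I$. On a sorted list, split $r$ satisfies (4) with that same $r$, so at least $|I|$ splits are covered. As in Appendix B.1, this count does not depend on the order of the list, and taking expectations gives the inequality.

In particular, for each $r\in H$, the event $E_r$ that the actual split satisfies (4) has probability at least $1/|H|$. If the scores are distinct, then (4) forces $r_j-1$ to be the number of calibration scores below $S^{\rm test}_{(j)}$. The $|H|$ events $E_r$ are then almost surely disjoint, so each has probability exactly $1/|H|$. Summing over $r\in I$ gives equality. $\blacksquare$
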